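# Resolving Partial Identifiability at the Information-Theoretic Cost

Claude

*Autonomous unpublished manuscript*

## Abstract

In Reward Learning (ReL), feedback rarely identifies the target reward. What matters is whether the rewards that remain feasible share a good decision. We determine how many *policy comparisons* are needed to reach this point, for every application whose payoff is affine in a $d$-dimensional reward parameter.

Suppose the candidate rewards are covered by $N$ polytopes with $m$ inequalities each, and every polytope has a common $\epsilon$-optimal decision. Our deterministic algorithm, Zoom-ReL, finds an $\epsilon$-optimal decision with $O(\log N+d\log(m+d+\log\frac1\epsilon))$ comparisons. This is optimal on every polyhedral instance, up to a universal constant and the additive term. Earlier general methods multiply $\log N$ or $\log\frac1\epsilon$ by $d$.

For rational applications we also obtain exact solutions for arbitrary real rewards, with no gap assumption. Up to a constant factor and an additive term, solving an MDP from comparisons therefore costs the logarithm of the number of its possible optimal policies. In the same sense, the linear decision tree complexity of optimizing over any rational polytope is the logarithm of its number of flags.

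## 1 Introduction

Reward Learning (ReL) infers a reward from feedback, such as demonstrations [1] or comparisons [2], in order to use it in an application such as planning. The feedback usually leaves a whole *feasible set* of rewards, a phenomenon called *partial identifiability* [3].

Lazzati and Metelli [4] measure the resulting harm by the *uninformativeness* of the feedback, which is the smallest worst-case loss of a decision over the feasible set. They estimate it for one family of applications and introduce comparisons between policies as a feedback type. When the uninformativeness is too large, they suggest collecting more feedback greedily. Two questions remain.

*How much feedback does a given application need? Which type of feedback should be requested?*

The general answers available ignore most of the structure of the application. One can learn all $d$ parameters with $O(d\log\frac1\epsilon)$ comparisons. Alternatively, if $N$ decisions are candidates, point location finds the best one with $d^{1+o(1)}\log N$ comparisons [5]. Yet a teacher who knows the reward can name that decision with $\log N$ bits.

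We show that, when the candidate decisions have polyhedral certificates, the dimension is paid for only once, additively. The price per bit of information is a universal constant.

**Contributions.**

- We prove that policy comparisons can replace any feedback with polyhedral feasible sets at a constant price per bit. This characterizes the comparison complexity of each instance (Theorem 1 and Corollary 1).
- We give an exact version without gap assumptions (Theorem 2), and derive matching bounds for every MDP and every rational polytope (Corollaries 2 and 3).
- We present Zoom-ReL, the algorithm behind these results. It also tolerates wrong answers (Section 5).
- We show that an additive $\Omega(d)$ is necessary, and that Theorem 1 fails for general convex losses (Section 6).

Appendix A discusses related work and the origin of our tools. Appendices B and C contain the proofs.

## 2 Preliminaries

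**Notation.** Logarithms are in base 2, and $O(\cdot)$ hides only universal constants. We write $K=[-1,1]^d$ and take $\epsilon\in(0,\frac12]$. Simplices may be lower-dimensional. We use two standard facts.

- **(F1)** For every seminorm $\|\cdot\|$ on $\mathbb R^d$ there is a $d\times d$ matrix $M$ with $\|Mu\|_2\le\|u\|\le\sqrt d\,\|Mu\|_2$ for all $u$. This is John's theorem [6], applied modulo the kernel.
- **(F2)** If $\xi$ is uniform on the unit sphere of $\mathbb R^d$ and $y\ne0$, then $\mathbb P(|\langle\xi,y\rangle|\le t\|y\|_2)\le t\sqrt d$.

**Markov Decision Processes (MDPs).** We consider known MDPs with $S$ states, $A$ actions and horizon $H$ [7]. The expected return of policy $\pi$ under reward $r$ is $J^\pi(r)$, and its value functions are $V_h^\pi$ and $Q_h^\pi$. Rewards have the form
$$r_\theta=r_0+\sum_{j=1}^d\theta_j\phi_j,\qquad\theta\in K,$$
with known features $|\phi_j|\le1$. The known term $r_0$ fixes the unit of value, which hard comparisons cannot reveal.

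**Reward Learning (ReL).** The target parameter $\theta^\star$ is unknown. An application is a set $\mathcal X$ of decisions with a loss $\mathcal L(\theta,x)\ge0$. Following [4], the uninformativeness of a feasible set $C\subseteq K$ is
$$\mathcal I(C)=\min_{x\in\mathcal X}\ \sup_{\theta\in C}\mathcal L(\theta,x).$$

## 3 A Framework for the Cost of Feedback

### 3.1 Feedback

The learner chooses two stochastic policies in a query environment, and is told whether $J^{\pi^1}(r_{\theta^\star})\le J^{\pi^2}(r_{\theta^\star})$. This is the hard policy comparison of [4].

**Assumption 1.** No nontrivial linear combination of $r_0,\phi_1,\dots,\phi_d$ gives the same return to all policies of the query environment.

The vectors $(J^\pi(r_0),J^\pi(\phi_1),\dots,J^\pi(\phi_d))$ form a linear image of the occupancy polytope, hence a convex set. By Assumption 1 this set has nonempty interior. So every vector $(-c,g)$ is a positive multiple of a difference of two of its points. Policy comparisons are therefore exactly the queries
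$$\text{“is }\langle g,\theta^\star\rangle\le c\text{?”}\qquad(g\in\mathbb R^d,\ c\in\mathbb R).$$

### 3.2 Applications

We study applications in which each decision has an affine payoff and the loss is the regret:
$$U_x(\theta)=c_x+\langle v_x,\theta\rangle,\qquad f(\theta)=\max_xU_x(\theta),\qquad\mathcal L(\theta,x)=f(\theta)-U_x(\theta).$$
The set $\{(c_x,v_x)\}$ is compact, and we rescale so that $\|v_x\|_1\le1$. Then $f$ is convex and 1-Lipschitz on $(\mathbb R^d,\|\cdot\|_\infty)$. Each $\mathcal L(\cdot,x)$ is convex, nonnegative and 2-Lipschitz.

This class includes planning, constrained planning, and transfer to one or several new environments. It also includes estimating a return difference $\Delta(\theta)$ in squared error, by taking $U_x=2x\Delta(\theta)-x^2$. Estimating $\theta$ itself is similar.

An **$(\epsilon,m)$-certificate** is a polytope $C$, cut out of $K$ by at most $m$ linear inequalities, with $\mathcal I(C)\le\epsilon$. For $\Theta\subseteq K$, let $q(\Theta,\epsilon)$ be the least worst-case number of comparisons with which a deterministic learner guarantees loss at most $\epsilon$ for all $\theta^\star\in\Theta$. Our additive term is
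$$\kappa(m,\epsilon)=d\log\big(m+d+\log\tfrac1\epsilon\big).$$

## 4 Policy Comparisons Are a Universal Feedback

**Existing approaches.** One would like to binary search among $N$ certificates. However, a hyperplane may cut through almost all of them, so that neither answer eliminates many. Cutting-plane methods avoid this by learning $\theta^\star$ in every direction. Point location avoids it by spending at least order $d$ queries each time the number of relevant hyperplanes is halved.

**Our approach.** We refine the certificates into cells that are small in a local geometry defined by $f$. Convexity of $f$ then provides a useful test at every step.

**Theorem 1.** *Let $C_1,\dots,C_N$ be $(\epsilon,m)$-certificates, with weights $w_i>0$ of sum at most 1, and let $\ell\ge0$. There is a deterministic learner with the following property. If $\theta^\star\in C_i$ and at most $\ell$ answers are wrong, it stops after*
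$$O\big(\log(1/w_i)+\kappa(m,\epsilon)+\ell\big)$$
*comparisons. Its decision has loss at most $\epsilon$ for every $\theta\in K$ that agrees with all but $\ell$ answers.*

*If answers are instead flipped independently with probability at most $\eta<\frac12$, then with probability $1-\delta$ a loss of at most $\epsilon$ is reached within $O\big((1-2\eta)^{-2}(\log\frac1{w_i\delta}+\kappa(m,\epsilon))\big)$ comparisons.*

Consider any way of collecting feedback that has at most $2^B$ transcripts and always ends with an $(\epsilon,m)$-certificate as its feasible set. It may use demonstrations in many environments, rankings, or a cooperative teacher. By Theorem 1, $O(B+\kappa(m,\epsilon))$ policy comparisons achieve the same guarantee.

**Quantifying the cost.** Let $\mathcal N(\Theta,\epsilon)$ be the least number of simplices in $K$ that cover $\Theta$ and each have uninformativeness at most $\epsilon$.

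**Corollary 1.** *For every application, and every polytope $\Theta$ cut out of $K$ by $m$ inequalities,*
$$\log\mathcal N(\Theta,\epsilon)-O(\kappa(m,\epsilon))\ \le\ q(\Theta,\epsilon)\ \le\ O\big(\log\mathcal N(\Theta,\epsilon)+\kappa(m,\epsilon)\big).$$

**Exact solutions.** For rational applications, the uninformativeness can be brought to zero however small the optimality gaps at $\theta^\star$ are. We state this in homogeneous form, with $U_x(\theta)=\langle v_x,\theta\rangle$ and queries “is $\langle g,\theta^\star\rangle\le0$?”. The affine case follows by treating $r_0$ as one more feature.

**Theorem 2.** *Let $\mathcal X$ be finite, and let the $v_x$ have rational coordinates of at most $b\ge2$ bits. Let $C_1,\dots,C_N$ be cones in $\mathbb R^d$, each defined by at most $m$ inequalities and each having a decision that is optimal throughout it. Give them weights $w_i>0$ of sum at most 1. A deterministic learner finds an exactly optimal decision for every real $\theta^\star\in C_i$ with*
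$$O\big(\log(1/w_i)+d\log(m+d)+d^2\log(db)\big)$$
*comparisons.*

**Two special cases.** Say that a policy *solves* an MDP if it is optimal from every state and stage.

**Corollary 2 (MDPs).** *Fix any MDP and any nonempty $\Theta\subseteq K$. Let $N$ be the least size of a set of deterministic policies that contains a solution for each $\theta\in\Theta$.*

1. *Solving the MDP takes at least $\log N$ questions in the worst case, even if arbitrary yes/no questions about $\theta^\star$ are allowed.*
2. *A policy that is $\epsilon$-optimal from every state and stage can be found with $O(\log N+\kappa(SAH,\epsilon))$ comparisons.*
3. *Suppose the MDP, $r_0$ and the features are rational, of total encoding length $n$. Then $O(\log N+d^2\log n)$ comparisons solve the MDP exactly. If $\theta^\star$ also has encoding length at most $n$, then $O(\log N+d\log n)$ suffice.*

*If $\theta^\star$ has a known prior and $\pi^\star(\theta^\star)$ is a deterministic solution, parts 2 and 3 hold in expectation with the entropy of $\pi^\star(\theta^\star)$ in place of $\log N$.*

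The second case is linear optimization over a full-dimensional polytope $P\subset\mathbb R^d$, where the decisions are its vertices. Let $D(P)$ be the least depth of a tree of homogeneous linear queries that finds an optimal vertex for every real objective. A *flag* of $P$ is a chain of faces of dimensions $d-1,\dots,0$.

**Corollary 3 (Polytopes).** *Let the vertices of $P$ have $b$-bit rational coordinates, with $b\ge2$, and let $P$ have $F$ flags. Then*
$$\log F-O(d\log(db))\ \le\ D(P)\ \le\ O\big(\log F+d^2\log(db)\big).$$
*The lower bound already holds for $q(K,\epsilon_0)$, for some $\epsilon_0=2^{-\mathrm{poly}(d,b)}$, and $q(K,\epsilon_0)=O(\log F+d\log(db))$.*

## 5 Zoom-ReL: An Instance-Optimal Algorithm for ReL

### 5.1 The Local Geometry of an Application

Define the second difference
$$D_\theta(u)=f(\theta+u)+f(\theta-u)-2f(\theta).$$
It is convex and even in $u$, and it vanishes at $0$. Hence, for each tolerance $\tau>0$,
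$$\|u\|_{\theta,\tau}=\inf\{s>0:\ D_\theta(u/s)\le\tau\}$$
is a seminorm. It is small in directions that matter little for the decision near $\theta$.

**Lemma 1.**

- **(a)** *If $\tau\le\tau'$, then $\|u\|_{\theta,\tau'}\le\|u\|_{\theta,\tau}\le\frac{\tau'}\tau\|u\|_{\theta,\tau'}$. Moreover, $\|u\|_{\theta,\tau}\le2\|u\|_\infty/\tau$.*
- **(b)** *If $\|\theta'-\theta\|_{\theta,\tau}\le\frac12$, then $\frac12\|u\|_{\theta,\tau}\le\|u\|_{\theta',\tau}\le4\|u\|_{\theta,\tau}$ for all $u$.*
- **(c)** *If $\|\theta'-\theta\|_{\theta,\tau}\le s$ with $s\in(0,1]$, then $|\mathcal L(\theta',x)-\mathcal L(\theta,x)|\le s(\mathcal L(\theta,x)+\tau)$ for all $x$.*

We fix three radii, without optimizing constants:
$$\beta=\frac1{100},\qquad\alpha=\frac{(36d)^{-400}}{400\,d^{3/2}},\qquad\rho=\frac\alpha{200d}.$$
The **cell** with center $z\in K$ is $\{\theta\in K:\|\theta-z\|_{z,\epsilon}\le\rho\}$.

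**Lemma 2.** *Every $(\epsilon,m)$-certificate is covered by $2^{O(\kappa(m,\epsilon))}$ cells.*

### 5.2 Zoom-ReL

The input consists of finitely many cells $E_i$ with centers $z_i$, positive weights $p_i$ of sum at most 1, and a number $\ell\ge0$. The algorithm also uses fixed unit vectors $\xi_1,\xi_2,\dots$. The *mass* of a set of cells is its fraction of the current total weight. Ties are broken by fixed rules that depend only on the weights.

Round $t=1,2,\dots$ proceeds as follows.

1. **Zoom.** Let $\tau$ be the smallest of $\epsilon,2\epsilon,4\epsilon,\dots$ for which some center $z$ has a *core*
$$\{i:\|z_i-z\|_{z,\tau}\le\alpha\}$$
of mass at least $\frac13$. Such a $\tau$ exists by Lemma 1(a). Call cell $i$ *near* if $\|z_i-z\|_{z,\tau}\le\beta$, and *far* otherwise. Let $M$ be the matrix that (F1) gives for $\|\cdot\|_{z,\tau}$.
2. **Slab round.** If $\tau=\epsilon$, or if the far cells have mass at least $\frac13$, use two comparisons to test
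$$|\langle\xi_t,M(\theta^\star-z)\rangle|\le2\alpha.$$
On “yes”, halve the weights of the far cells. On “no”, halve the weights of the core. A “yes” with $\tau=\epsilon$ is called a *confirmation*.
3. **Cut round.** Otherwise, query a hyperplane such that each open side contains whole cells of total mass at least $\frac1{36}$. Halve the weights of the cells that the answer excludes.
4. **Stop** if $t\ge200(d+\ell)$ and at least $t/2$ rounds were confirmations.

### 5.3 Theoretical Analysis

After $T$ rounds, call $\theta\in K$ *consistent* if at most $\ell+T/400$ rounds contain an answer that disagrees with $\theta$. Let $p(\theta)=\sum_{i:\theta\in E_i}p_i$, computed with the initial weights.

**Theorem 3.** *The hyperplane in step 3 always exists. The vectors $\xi_t$ can be chosen so that the following hold.*

1. *If $p(\theta^\star)>0$ and $\theta^\star$ is consistent at all times, Zoom-ReL stops within $O(\log(1/p(\theta^\star))+d+\ell)$ rounds.*
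2. *When it stops, any two consistent $\theta,\theta'$ satisfy $\|\theta'-\theta\|_{\theta,\epsilon}\le\frac1{25}$.*

*Proof sketch.* By Lemma 1, all near cells are tiny in one common seminorm. If $\tau>\epsilon$, minimality of $\tau$ prevents their centers from clustering, and this yields the hyperplane. So every round other than a confirmation removes a constant fraction of the weight.

Far cells can be long enough to cross a slab, and the true cell may then be penalized. A Helly-type argument shows that, for suitable $\xi_t$, this is rare for all parameters simultaneously. Hence most rounds are eventually confirmations, and most confirmations are correct. The full proof is in Appendix B. ∎

## 6 Examples

**The information term can dominate.** Take $d=1$ and two states $s,s'$, with final rewards $\theta$ and $0$. At $k\ge1$ steps before the end, the agent in $s$ chooses its next state and earns nothing. The agent in $s'$ earns $4^{-k}$ and moves uniformly at random.

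Let $y_k$ be $4^k$ times the difference of the two optimal values. Then $y_0=\theta$ and $y_k=2|y_{k-1}|-1$. Every sign sequence occurs on an open interval, and the signs determine the optimal actions. Thus $N=2^{H-1}$, and $j\le d$ independent copies give $\log N=j(H-1)$.

**An additive $\Omega(d)$ is necessary.** Let $U_j(\theta)=\theta_j$ for $j\le d$. Then $d$ certificates with $m=d-1$ cover $K$. Suppose a learner asks fewer than $d-1$ queries when $\theta^\star=0$. Some $u$ with $\|u\|_\infty=1$ and $\sum_ju_j=0$ is orthogonal to all of them. The parameters $\pm u$ give the same answers, and the two losses of any decision sum to at least 1. So no $\epsilon<\frac12$ can be guaranteed.

**Convexity of the loss is not enough.** Divide $K$ into $n^d$ equal cubes, and let $\Theta$ be the union of the $N=d(n+1)$ grid hyperplanes within $K$. A decision is one of these hyperplanes, and its loss is its distance from $\theta$. This loss is convex, and each hyperplane gives a certificate.

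Let $\epsilon=n^{-d}$. From the feasible set of a complete transcript, remove the $\epsilon$-neighborhood of the returned hyperplane. What remains is at most two convex sets that miss $\Theta$, so each lies in one grid cube. The feasible set therefore has relative volume at most $3n^{-d}$. Hence $d\log n-2$ comparisons are necessary. As $n\to\infty$, this exceeds the bound of Theorem 1 by a factor $\Omega(d)$.

## 7 Conclusion

For applications with affine payoffs, the feedback needed to overcome partial identifiability is governed by a covering number. Policy comparisons attain it up to a universal constant and an additive term.

**Limitations and future work.** Our results concern the number of queries. Zoom-ReL can take exponential time, its constants are large, and it needs known dynamics and the freedom to compare arbitrary stochastic policies. The noise model does not include Bradley–Terry noise.

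Theorem 1 improves on learning every parameter only when $\epsilon$ is smaller than any inverse polynomial in $m$ and $d$, as it can be in exact planning. We do not know whether the additive term in Theorem 2 can be made nearly linear in $d$, or independent of $b$.

## A Additional Related Work

**Works on reward elicitation.** Regan and Boutilier [8] choose queries heuristically to reduce minimax regret. Zilberstein et al. [9] observe that minimax-regret elicitation gives no advance bound on the number of queries, and instead approximate the utility vector itself. Machine teaching [10] selects demonstrations with knowledge of the reward. Theorem 1 compares an uninformed learner with such a teacher, measuring the teacher's feedback in bits.

**Works on linear decision trees.** Point location among $n$ hyperplanes was studied in [5, 11, 12]. Hopkins et al. [5] give a zero-error algorithm with $O(d\log^2d\log n)+d^{1+o(1)}$ expected queries, for arbitrary real data. Point location needs $\Omega(d\log(n/d))$ queries in the worst case. So no improvement of its worst-case bound can turn $d\log N$ into our sum.

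The closest precedent in form is Fredman's theorem [13]. It sorts $n$ items with $\log N+2n$ comparisons when their order is one of $N$ given orders. Grigoriev [14] attains an information bound for range searching, using polynomial tests of high degree. Yao and Rivest [15] prove lower bounds for polyhedral membership by counting faces. The lower bound in Corollary 3 is a flag version of their principle, and the upper bound shows that this version is essentially tight.

**Origin of the tools.** The unit balls of our seminorms are projections of Macbeath regions [16] of the epigraph of $f$, and Lemma 1(b) is their usual stability property [17]. Hierarchies of these regions are used for approximate polytope membership in fixed dimension [18]. Their connection with flags appears in [19].

Choosing a smallest ball that holds a constant fraction of the mass is a device from separator proofs [20]. Halving weights comes from [21]. The recursion over scales in Theorem 2 is in the spirit of [22]. The first example uses the tent map, as in [23].

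## B Proofs for Section 5

### B.1 Proof of Lemma 1

We use two properties throughout. First, $\|u\|_{\theta,\tau}\le1$ if and only if $D_\theta(u)\le\tau$. Second, $D_\theta(su)\le sD_\theta(u)$ for $s\in[0,1]$. Part (a) follows from these and from $D_\theta(u)\le2\|u\|_\infty$.

Every function $G=\mathcal L(\cdot,x)$ is convex and nonnegative, and has the same second differences as $f$.

**(b)** Choose $x$ optimal at $\theta$, so that $D_\theta(u)=G(\theta+u)+G(\theta-u)$. Put $w=\theta'-\theta$. Then $D_\theta(w)\le\tau/2$.

If $\|u\|_{\theta,\tau}\le\frac12$, then $G(\theta'\pm u)\le D_\theta(w\pm u)\le\tau$. Hence $D_{\theta'}(u)\le2\tau$ and $\|u\|_{\theta',\tau}\le2$. This gives the upper bound.

Conversely, suppose $D_{\theta'}(u)\le\tau$. The point $\theta\pm u/2$ is the midpoint of $\theta'\pm u$ and $\theta-w$. Therefore
$$D_\theta(u/2)\le\tfrac12\big(G(\theta'+u)+G(\theta'-u)\big)+G(\theta-w)\le\tfrac\tau2+G(\theta+w)+G(\theta-w)\le\tau.$$
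This gives the lower bound.

**(c)** Let $x$ be arbitrary, and write $\theta'=\theta+su$ with $D_\theta(u)\le\tau$. Nonnegativity gives $G(\theta\pm u)\le2G(\theta)+\tau$. By convexity,
$$G(\theta\pm su)\le G(\theta)+s(G(\theta)+\tau).$$
The matching lower bound follows from $G(\theta+su)\ge2G(\theta)-G(\theta-su)$. ∎

### B.2 Proof of Lemma 2

A polytope cut out of $K$ by $m$ inequalities is a union of at most
$$(m+2d)^d\tag{1}$$
simplices. To see this, decompose its facets recursively and cone them from one vertex. Every face has at most $m+2d$ facets.

It remains to cover one simplex, on which a decision $x$ has loss at most $\epsilon$. Let its vertices be $a_0,\dots,a_d\in K$, with repetitions allowed, and put $\delta=\epsilon/(4(d+1))$. Group the barycentric vectors $\lambda$ by the integers
$$\big\lfloor\log_{1+\rho/4}(\lambda_j+\delta)\big\rfloor,\qquad j=0,\dots,d.$$
There are $O(\rho^{-1}\log(d/\epsilon))^{d+1}$ groups.

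Take $z=\sum_j\lambda_ja_j$ and $\theta=\sum_j\lambda_j'a_j$ from the same group, and put $u=\frac4\rho(\theta-z)$. We have $|\lambda_j'-\lambda_j|\le\frac\rho4(\lambda_j+\delta)$. So each of $z\pm u$ is an affine combination of the $a_j$ with coefficients at least $-\delta$.

Such a point equals $y+t(y-y')$, with $y,y'$ in the simplex and $0\le t\le(d+1)\delta$. Its $\ell_\infty$ distance from the simplex is at most $\epsilon/2$, so its loss is at most $2\epsilon$. Hence $D_z(u)\le4\epsilon$, which gives $\|\theta-z\|_{z,\epsilon}\le\rho$.

Each group therefore lies in one cell. Since $\log(1/\rho)=O(\log(2d))$, the total number of cells is $2^{O(\kappa(m,\epsilon))}$. ∎

### B.3 Proof of Theorem 3

Within a round, write $\|\cdot\|=\|\cdot\|_{z,\tau}$.

**Lemma 3.** *Let $\theta\in E_i$. If $i$ is near, then $\|\theta-z_i\|\le2\rho$. If $i$ is far, then $\|\theta-z\|>\beta/2$.*

*Proof.* By Lemma 1(a), $\|\theta-z_i\|_{z_i,\tau}\le\rho$. The first claim then follows from Lemma 1(b).

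For the second, suppose $\|\theta-z\|\le\beta/2$. Applying Lemma 1(b) at $z$ and then at $z_i$ gives
$$\|\theta-z_i\|\le2\|\theta-z_i\|_{\theta,\tau}\le8\|\theta-z_i\|_{z_i,\tau}\le8\rho.$$
So $\|z_i-z\|\le\beta/2+8\rho\le\beta$, and $i$ is near. ∎

**Lemma 4 (Balanced cut).** *The hyperplane required in a cut round exists.*

*Proof.* In a cut round, $\tau>\epsilon$ and the near cells have mass greater than $\frac23$. For a near cell $i$, Lemma 1 gives $\|u\|_{z_i,\tau/2}\le8\|u\|$. By minimality of $\tau$, the cells $j$ with $\|z_j-z_i\|\le\alpha/8$ have mass less than $\frac13$. Thus the ordered pairs of near cells with $\|z_i-z_j\|>\alpha/8$ have product mass at least $\frac29$.

Let $g=M^\top\xi$, with $\xi$ uniform on the sphere. By (F1), $|\langle g,u\rangle|\le\|u\|$ always holds. By (F1) and (F2), if $\|u\|>0$ then $|\langle g,u\rangle|>\|u\|/(2d)$ with probability at least $\frac12$. So we can fix $g$ for which the near pairs with
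$$|\langle g,z_i-z_j\rangle|>\frac\alpha{16d}$$
have product mass at least $\frac19$.

Let $c_0$ be a weighted median of $\langle g,z_i\rangle$ over the near cells. Each of these pairs has a member farther than $\alpha/(32d)$ from $c_0$, so such members have mass at least $\frac1{18}$. After possibly negating $g$ and $c_0$:

- near cells of mass at least $\frac1{36}$ have $\langle g,z_i\rangle>c_0+\alpha/(32d)$;
- near cells of mass at least $\frac13$ have $\langle g,z_i\rangle\le c_0$.

By Lemma 3, on a near cell the function $\langle g,\cdot\rangle$ differs from its value at the center by at most $2\rho<\alpha/(64d)$. The hyperplane $\langle g,\theta\rangle=c_0+\alpha/(64d)$ therefore separates the two groups of cells. ∎

Say that a slab round *misjudges* $\theta$ if $\|\theta-z\|>\beta/2$ although $|\langle\xi_t,M(\theta-z)\rangle|\le2\alpha$.

**Lemma 5 (Few misjudgments).** *The $\xi_t$ can be chosen so that, for every sequence of answers, every $T$ and every $\theta\in K$, at most $d+T/400$ of the first $T$ rounds misjudge $\theta$.*

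*Proof.* Draw the $\xi_t$ independently and uniformly from the sphere. Each round has a binary outcome, and the weight update depends on that outcome but not on $\xi_t$. Hence a fixed sequence of outcomes determines the type, the center $z^{(t)}$ and the matrix $M_t$ of every round, independently of the $\xi_t$.

Suppose $\theta$ is misjudged in a set $I\subseteq\{1,\dots,T\}$ of rounds, with $|I|>d+T/400$. For $t\in I$, (F1) gives $\|M_t(\theta-z^{(t)})\|_2>\beta/(2\sqrt d)$. So there is a signed coordinate vector $e_t$ for which $\theta$ belongs to the polytope
$$P_t=\Big\{y\in K:\ \langle e_t,M_t(y-z^{(t)})\rangle\ge\frac\beta{2d},\ \ |\langle\xi_t,M_t(y-z^{(t)})\rangle|\le2\alpha\Big\}.$$

Let $y^\circ$ be the lexicographic minimum of $\bigcap_{t\in I}P_t$. It is also the lexicographic minimum of $\bigcap_{t\in I_0}P_t$ for some $I_0\subseteq I$ with $|I_0|\le d$. This follows from Helly's theorem, applied to the sets $P_t$ and the convex set of points lexicographically smaller than $y^\circ$.

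We take a union bound over the outcomes, the pair $I_0\subseteq I$, and the vectors $e_t$. There are at most $2^T3^T(2d)^T=(12d)^T$ choices. Fix one and condition on $(\xi_t)_{t\in I_0}$. This determines $y^\circ$, if it exists.

For $t\in I\setminus I_0$, the event $y^\circ\in P_t$ requires $\|M_t(y^\circ-z^{(t)})\|_2\ge\beta/(2d)$. By (F2), its probability is at most
$$4\alpha d^{3/2}/\beta=(36d)^{-400}.$$
These events are conditionally independent, and there are more than $T/400$ of them. The probability of failure at time $T$ is thus at most $(12d)^T(36d)^{-T}=3^{-T}$. Since $\sum_{T\ge1}3^{-T}<1$, a suitable sequence exists. ∎

Fix the $\xi_t$ given by Lemma 5.

**Bounding the number of rounds.** Let $\theta^\star\in E_i$, and consider a round whose answers agree with $\theta^\star$.

- A cut round does not penalize $E_i$.
- If $i$ is in the core, then $\|\theta^\star-z\|\le\alpha+2\rho\le2\alpha$. So a slab test says “yes” and does not penalize $E_i$.
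- If $i$ is far and is penalized in a slab round, then by Lemma 3 that round misjudges $\theta^\star$.

Other near cells are unaffected by slab rounds. After $T$ rounds, the total weight is therefore at least $p(\theta^\star)\,2^{-(\ell+d+T/200)}$.

Every round other than a confirmation multiplies the total weight by at most $1-\frac1{72}\le2^{-1/50}$. The number of such rounds is thus at most
$$50\big(\log(1/p(\theta^\star))+\ell+d\big)+T/4.$$
This is at most $T/2$ once $T\ge200(\log(1/p(\theta^\star))+\ell+d)$, which proves part 1.

**Bounding the error.** At the stopping time $T$ we have $T\ge200(d+\ell)$. Let $\theta$ be consistent. A confirmation with $\|\theta-z\|_{z,\epsilon}>\beta/2$ either misjudges $\theta$ or contains an answer that disagrees with it. There are at most $\ell+d+T/200\le T/100$ such confirmations.

There are at least $T/2$ confirmations in all. So any two consistent $\theta,\theta'$ are both within $\beta/2$ of the center $z$ of some confirmation. By Lemma 1(b),
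$$\|\theta'-\theta\|_{\theta,\epsilon}\le4\|\theta'-\theta\|_{z,\epsilon}\le4\beta=\tfrac1{25}.$$
This proves part 2. ∎

## C Proofs for Section 4

### C.1 Proof of Theorem 1

Cover each $C_i$ using Lemma 2, and divide $w_i$ equally among its cells. Run Zoom-ReL, choose any consistent $\widehat\theta$, and return a decision $\widehat x$ that is optimal for $\widehat\theta$.

If $\theta^\star\in C_i$, then $p(\theta^\star)\ge w_i2^{-O(\kappa(m,\epsilon))}$, so Theorem 3 gives the query bound. By Theorem 3 and Lemma 1(c), $\mathcal L(\theta,\widehat x)\le\epsilon/25$ for every consistent $\theta$.

For random flips, repeat each comparison $O((1-2\eta)^{-2})$ times and take the majority. This makes the conditional probability of an error in a round at most $2^{1/400}-1$. Let $X_T$ count the erroneous rounds among the first $T$. Then $2^{X_T-T/400}$ is a nonnegative supermartingale starting at 1. By Ville's inequality, with probability at least $1-\delta$ we have $X_T\le\log(1/\delta)+T/400$ for all $T$. Take $\ell=\log(1/\delta)$. ∎

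### C.2 Proof of Corollary 1

A simplex is defined by at most $2d+1$ inequalities. So Theorem 1 with uniform weights gives the upper bound.

For the lower bound, let $q=q(\Theta,\epsilon)$. Bisecting every coordinate shows that $q\le d\lceil\log(2/\epsilon)\rceil$. An optimal learner has at most $2^q$ transcripts. The closures of their nonempty feasible sets in $\Theta$ are $(\epsilon,m+q)$-certificates. By (1),
$$\mathcal N(\Theta,\epsilon)\le2^q(m+q+2d)^d.$$
Taking logarithms gives the claim. ∎

### C.3 Proof of Theorem 2

Apply (1) to $C_i\cap K$. This writes $C_i$ as a union of at most $(m+2d)^d$ cones with at most $d+1$ generators each. We call these cones *pieces*, and divide $w_i$ equally among them.

Call $\theta$ *feasible* if it agrees with all answers so far. Call a piece *alive* if it contains a feasible $\theta$. We maintain a face $G$ of $\mathrm{conv}\{v_x\}$ that contains every $v_x$ optimal for some feasible $\theta$. Initially $G$ is the whole polytope. If $G$ is a vertex, we return it. Otherwise we run the following stage.

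**Normalization.** Let $k=\dim G$. Choose a basis $e_1,\dots,e_k$ of $\mathrm{span}(G-G)$ among differences of vertices of $G$, and put $Y(\theta)=(\langle e_j,\theta\rangle)_{j\le k}$. With $2k$ comparisons we find a coordinate of $Y(\theta^\star)$ of largest absolute value, its sign, and whether it is zero.

If it is zero, all points of $G$ are optimal and we stop. Otherwise, put
$$y(\theta)=Y(\theta)/\|Y(\theta)\|_\infty\in[-1,1]^k.$$
On feasible parameters the denominator is a known positive linear form. So each affine query about $y^\star=y(\theta^\star)$ costs one homogeneous query about $\theta^\star$.

Fix a vertex $v^0$ of $G$. For $v_x\in G$, write $v_x-v^0=\sum_ja_{xj}e_j$. The application for this stage has payoffs $\langle a_x,y\rangle/\Lambda$, where $\Lambda=\max_x\|a_x\|_1$. By Cramer's rule, each $a_x$ and $\Lambda$ have encoding length $\mathrm{poly}(d,b)$. We use an accuracy $\epsilon=2^{-\mathrm{poly}(d,b)}$, fixed below.

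**Search.** The optimal decision attached to an alive piece lies in $G$. By Carathéodory's theorem, the image of the piece under $Y$ is a union of at most $2^{d+1}$ simplicial cones. Their intersections with $[-1,1]^k$ are $(\epsilon,2k)$-certificates. Cover them using Lemma 2.

For each center $z$ obtained, add cells that cover
$$\{y\in[-1,1]^k:\ \|y-z\|_{z,\epsilon}\le\tfrac14\}.$$
By Lemma 1(b), a $(\rho/4)$-net of this set in $\|\cdot\|_{z,\epsilon}$ supplies suitable centers. A volume argument bounds its size by $(1+2/\rho)^k$.

Each alive piece now owns at most $R=(db)^{O(d)}$ cells. Divide its weight equally among them. Normalize by the total weight $W$ that was alive at the start of the stage, and run Zoom-ReL with $\ell=0$. It stops because $y^\star$ lies in one of the cells.

**Cost of a stage.** Let $W'$ be the weight alive afterwards. A piece that is still alive contains a feasible $\theta$, and $y(\theta)$ lies in one of its original cells, with center $z$. By Theorem 3,
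$$\|y^\star-y(\theta)\|_{y(\theta),\epsilon}\le\tfrac1{25}.$$
By Lemma 1(b), $\|y^\star-z\|_{z,\epsilon}\le\rho+\frac2{25}\le\frac14$. So this piece owns a cell that contains $y^\star$. It follows that $p(y^\star)\ge W'/(WR)$, and the stage has cost
$$O\big(\log(W/W')+d\log(db)\big).\tag{2}$$

**The dimension drops.** Let $Z$ be the set of decisions that are optimal for some feasible parameter after the stage. By Theorem 3 and Lemma 1(c), each has loss at most $\epsilon/25$ at $y^\star$.

Suppose no proper face of $G$ contains $\{v_x:x\in Z\}$. Then the same is true of a subset of at most $k+1$ decisions: choose them one at a time, each outside the smallest face containing the previous ones. The average $\bar a$ of their vectors $a_x$ is therefore interior to $\mathrm{conv}\{a_x:v_x\in G\}\subset\mathbb R^k$.

Both $\bar a$ and the facet hyperplanes of this polytope have encoding length $\mathrm{poly}(d,b)$. Hence the polytope contains a Euclidean ball of radius $\gamma=2^{-\mathrm{poly}(d,b)}$ around $\bar a$. Since $\|y^\star\|_2\ge1$, the average loss of the chosen decisions is at least $\gamma/\Lambda$. Choosing $\epsilon<\gamma/\Lambda$ gives a contradiction.

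So we can replace $G$ by a proper face, and there are at most $d$ stages. The alive weight starts at no more than 1 and never falls below $w_i(m+2d)^{-d}$. Summing (2) proves the theorem. ∎

### C.4 Proof of Corollary 2

**Part 1.** A scheme with $q$ yes/no questions has at most $2^q$ outputs. If a stochastic policy solves the MDP, so does any deterministic selection from its support. Hence $2^q\ge N$.

**Part 2.** Take the deterministic policies as decisions, with
$$U_\pi(\theta)=\frac1{dSH^2}\sum_{s,h}V_h^\pi(s;r_\theta).$$
By the Bellman optimality conditions, $\pi$ solves the MDP exactly on
$$C_\pi=\{\theta:\ Q_h^\pi(s,a;r_\theta)\le V_h^\pi(s;r_\theta)\ \text{ for all }s,a,h\}.$$
These are $SAH$ linear inequalities. Apply Theorem 1 to the $N$ sets $C_\pi\cap K$ that cover $\Theta$, with uniform weights and accuracy $\epsilon/(dSH^2)$. The suboptimalities of the output are nonnegative and sum to at most $\epsilon$.

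**Part 3.** The coefficients of each $U_\pi$ have encoding length $\mathrm{poly}(n)$. The same inequalities define cones in $\mathbb R^{d+1}$, so Theorem 2 gives the first bound. If $\theta^\star$ has encoding length at most $n$, every positive loss is at least $2^{-\mathrm{poly}(n)}$. Part 2 then gives the second bound.

For a known prior, use the weights $w_\pi=\mathbb P(\pi^\star(\theta^\star)=\pi)$ and take expectations. ∎

### C.5 Proof of Corollary 3

Rescale $P$ so that its vertices have $\ell_1$ norm at most 1. For each nonempty proper face $G$, choose $g_G\in K$ whose maximizers over $P$ are exactly $G$. We can take a rescaled sum of at most $d$ facet normals, which has encoding length $\mathrm{poly}(d,b)$. So there is $\gamma=2^{-\mathrm{poly}(d,b)}\le1$ such that
$$\gamma\le\mathcal L(g_G,v)\le2\qquad\text{for every vertex }v\notin G.$$

**Upper bounds.** A flag $G_1\supset\dots\supset G_d$ defines the simplicial cone generated by $g_{G_1},\dots,g_{G_d}$. The vertex $G_d$ is optimal throughout this cone. These $F$ cones form a barycentric subdivision of the normal fan, so they cover $\mathbb R^d$. Apply Theorems 1 and 2 with $m=d$ and uniform weights.

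**Lower bound.** Put $\delta=\gamma/100$ and $\epsilon_0=\delta^{d+1}$. To each flag associate
$$\theta=\sum_{k=1}^d\delta^kg_{G_k}\in K.$$
The vertex $G_d$ maximizes every summand, so $\mathcal L(\theta,v)=\sum_k\delta^k\mathcal L(g_{G_k},v)$. Set $G_0=P$ and $G_{d+1}=\emptyset$. For $1\le k\le d+1$, every vertex $v\in G_{k-1}\setminus G_k$ satisfies
$$\mathcal L(\theta,v)+\epsilon_0\in[\gamma\delta^k,\ 5\delta^k].$$
Consecutive intervals are separated by a factor 20.

By Lemma 1(c), the function $\mathcal L(\cdot,v)+\epsilon_0$ varies by a factor at most $(1+\rho)/(1-\rho)<2$ on a cell of accuracy $\epsilon_0$. So two flag points in one cell assign the same index $k$ to every vertex, and their flags coincide. Covering $K$ therefore takes at least $F$ cells.

On the other hand, let $q=q(K,\epsilon_0)$, which is at most $\mathrm{poly}(d,b)$. The transcripts of an optimal learner cover $K$ by at most $2^q$ certificates with $q$ inequalities each. By Lemma 2, $F\le2^q(db)^{O(d)}$. Since $q\le D(P)$, both lower bounds follow. ∎
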